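\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ws}{w_\star}
\DeclareMathOperator{\Tr}{Tr}

\title{Relapsing into mediocrity: when the escape\\ of a wide quadratic network does not last}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic two-layer network that learns a single quadratic neuron by one-pass SGD leaves its initial plateau after order $d\log d$ samples, and width shortens this wait by a constant factor. We ask whether the escape lasts. We take Gaussian inputs, unit-norm neurons, a fixed second layer, and a constant learning rate $\gamma$, proportional to the width $p$, at which the plateau is unstable. As $d,p\to\infty$, with $p$ at most polynomial in $d$, we prove that the learning curve converges to one orbit of an explicit planar ODE. This limiting curve has a sharp threshold at $\gamma=p/4$, independent of the label noise. Below it, the risk converges to an explicit value smaller than its initial one. Above it, the risk dips and comes back, and its long-run average is strictly \emph{larger} than at initialization. For small noise, at the learning rate that escapes fastest, the neurons collapse onto one direction and forget the teacher, and the excess risk doubles and stays there for a stretched-exponential number of steps. In contrast, at every fixed width with $\gamma<p/4$, the expected time-averaged overlap stays bounded below over arbitrarily long horizons.
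\end{abstract}

\section{Introduction}

We consider regression on the noisy phase retrieval target
\[
y=(\ws^\top g)^2+\sqrt\Delta\,z,\qquad g\sim\mathcal N(0,I_d),\quad z\sim\mathcal N(0,1),\quad \|\ws\|=1,
\]
with the two-layer network $f(g)=\frac1p\sum_{j=1}^p(w_j^\top g)^2$. The neurons start independent and uniform on the unit sphere. They are trained by projected SGD on the square loss, with a fresh sample at every step:
\begin{equation}\label{eq:sgd}
w_j^{\nu+1}=\frac{w_j^\nu+\frac\eta d\,(y-f(g))\,(g^\top w_j^\nu)\,g}{\big\|w_j^\nu+\frac\eta d\,(y-f(g))\,(g^\top w_j^\nu)\,g\big\|},\qquad \eta=\frac{2\gamma}{p}.
\end{equation}
Up to a rescaling of weights and inputs, this is the model of Arnaboldi, Krzakala, Loureiro and Stephan \cite{akls}, and $\gamma$ is their learning rate. The beginning of training is well understood.
\begin{itemize}
\item A single neuron spends order $d\log d$ steps on a plateau before it correlates with $\ws$ \cite{tv,bgj21}. The authors of \cite{akls} call this plateau \emph{mediocrity}.
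\item At width $p$, their linearized analysis gives an escape after about $d\log d/(2\omega_p)$ steps, where
\begin{equation}\label{eq:omega}
\omega_p=2\eta-\eta^2\Big(1+\frac1p+\frac4{p^2}+\frac\Delta2\Big).
\end{equation}
The fastest learning rate is $\gamma_{\rm opt}=p^3/(8+2p+(2+\Delta)p^2)$. With this choice, a very wide network escapes $(12+\Delta)/(2+\Delta)$ times sooner than a single neuron.
\end{itemize}

The whole of this gain comes from the step size: a wide network tolerates a larger step per neuron. But it is wide in a useful sense only while its neurons point in different directions, and learning aligns them. A network that escapes at $\gamma_{\rm opt}$ thus begins to resemble a single neuron whose step is too large. Does it keep what it has learned?

\paragraph{Summary of results ---} The first three results concern the \emph{wide regime}:
\[
d,p\to\infty,\qquad p\le d^K\ \text{ for a fixed }K\ge1,\qquad \Delta\ge0\text{ fixed},\qquad \frac{2\gamma}p\to\eta\in\Big(0,\frac4{2+\Delta}\Big).
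\]
The last interval is the range in which the plateau is unstable.
\begin{itemize}
\item From random initialization until any fixed multiple of $d$ steps after the escape, the learning curve converges to one orbit of a planar ODE (Theorem~\ref{thm:curve}).
\item On this limiting curve, the long-run average risk is below its initial value if $\gamma/p<1/4$ and above it if $\gamma/p>1/4$ (Theorem~\ref{thm:threshold}). For $\Delta=0$, the gain from width is therefore $6$ for a transient escape, but $9/2$ for a lasting one and $10/3$ for exact recovery.
\item At $\gamma_{\rm opt}$ and small noise, SGD forgets the teacher shortly after the escape and does not find it again within $\exp(d^{1/11})$ steps (Theorem~\ref{thm:collapse}).
\item At any fixed width with $\omega_p>0$ and $\gamma<p/4$, the expected time-averaged overlap is bounded below on every horizon longer than a constant times $d\log d$ (Theorem~\ref{thm:persist}).
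\end{itemize}

\paragraph{Further related work ---} The description of online learning by overlap equations goes back to Saad and Solla \cite{ss}. Rigorous versions on bounded time intervals include \cite{veiga,bgj22}. Bocchi et al.\ \cite{bocchi} extend \cite{akls} to teachers with several neurons and to free norms. Their analytical results assume a small learning rate, although they find numerically that the best rate grows linearly in $p$. Networks of growing width have been analysed under gradient flow \cite{mbb} and with vanishing steps \cite{bevw,zbg}. The effect studied here comes from the $\eta^2$ term of the drift, which gradient flow omits.

For a single vector, Dey \cite{dey} follows Oja's algorithm through its escape at a non-vanishing step size. He shows that the overlap is seeded by a Gaussian variable mixing the initialization with the sampling noise, and that the fastest step gives an imperfect final overlap. Our Lemma~\ref{lem:plateau} is a many-neuron version of the first fact. The overlap in his setting rises and stays.

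That gradient noise can merge neurons is the \emph{stochastic collapse} of Chen et al.\ \cite{chen}, who relate it to better generalization. In our model the collapse is triggered by learning the teacher, and then erases it. Other forms of feature unlearning arise from overfitting a finite sample \cite{mu} or from a separation of time scales between two trained layers \cite{imai}. Neither is present in \eqref{eq:sgd}. The proof of Theorem~\ref{thm:persist} uses averaged logarithmic Lyapunov functions, an idea from stochastic persistence \cite{benaim}.

\section{Wide limit of SGD}

\paragraph{Overlaps ---} Let $m_j=w_j^\top\ws$ and $Q_{jl}=w_j^\top w_l$, and set
\[
M=\frac1p\sum_jm_j^2,\qquad \Sigma=\frac1{p^2}\sum_{j,l}Q_{jl}^2,\qquad R=\tfrac12\E(y-f(g))^2-\tfrac\Delta2=1-2M+\Sigma .
\]
Thus $M$ measures correlation with the teacher, $\Sigma$ measures alignment between neurons, and $R$ is the excess risk. A wide network starts at $R=1+o(1)$, which is also the excess risk of the best constant predictor.

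Let $W$ have rows $w_j^\top$, and put
\[
S=W^\top W/p,\qquad A=\ws\ws^\top-S,\qquad B=2\eta A+4\eta^2A^2,\qquad \Gamma=WBW^\top .
\]
In the time $t=\nu/d$, the drift of $Y=(m,Q)$ is the field $V=(\Psi,\Phi)$ of \cite{akls}, which we write as
\begin{equation}\label{eq:drift}
\begin{aligned}
\Psi_j&=\big(2\eta-\eta^2(R+\Delta/2)-\Gamma_{jj}\big)m_j-\tfrac{2\eta}p(Qm)_j,\qquad
\Phi_{jl}=2\Gamma_{jl}-(\Gamma_{jj}+\Gamma_{ll})Q_{jl},\\
\Gamma&=2\eta\Big(mm^\top-\frac{Q^2}p\Big)+4\eta^2\Big(mm^\top-\frac{Qmm^\top+mm^\top Q}p+\frac{Q^3}{p^2}\Big).
\end{aligned}
\end{equation}
Appendix~\ref{app:step} derives it, with errors uniform in $p$.

\paragraph{Reduction to the plane ---} Regard \eqref{eq:drift} as a polynomial field on all pairs $(m,Q)$, with no constraint on the diagonal of $Q$. For any numbers $\beta_1,\dots,\beta_p$, try
\begin{equation}\label{eq:ansatz}
\hat m=\sqrt x\,a,\qquad \hat Q=aa^\top,\qquad a_j=\frac{\sqrt r\,\beta_j}{\sqrt{1+r\beta_j^2}},\qquad s=s_\beta(r):=\frac1p\sum_j\frac{r\beta_j^2}{1+r\beta_j^2}.
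\end{equation}
Then $M=sx$ and $\Sigma=s^2$. One may think of the neurons as sharing a common direction, which carries a fraction $s$ of their squared norm and has squared overlap $x$ with the teacher. Define
\[
\bar R=1-2sx+s^2,\qquad N=x(1-s)^2+(1-x)s^2,
\]
\[
F=x-s+2\eta N,\qquad G=4(1-x)-\eta(2\bar R+8N+\Delta).
\]
Substitution gives $\Gamma=2\eta F\,aa^\top$ and
\[
\Phi_{jl}=2\eta Fa_ja_l(2-a_j^2-a_l^2),\qquad \Psi_j=\hat m_j\big(\tfrac\eta2G+2\eta F(1-a_j^2)\big).
\]
Since $\dot a_j=a_j(1-a_j^2)\dot r/(2r)$, the ansatz solves $\dot Y=V(Y)$ exactly when
\begin{equation}\label{eq:planar}
\dot r=4\eta\,r\,F(s,x),\qquad \dot x=\eta\,x\,G(s,x).
\end{equation}

\paragraph{The limiting orbit ---} On the plateau the $\beta_j$ become Gaussian. We therefore close \eqref{eq:planar} with
\[
s=s(r)=\E\frac{r\beta^2}{1+r\beta^2},\qquad\beta\sim\mathcal N(0,1),
\]
an increasing bijection from $(0,\infty)$ to $(0,1)$. Put
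\[
\omega=2\eta-\eta^2(1+\Delta/2)>0,\qquad x_0=\frac{\omega}{2\eta(1+2\eta)} .
\]
The point $(r,x)=(0,x_0)$ is a saddle with eigenvalues $\pm2\omega$, and its stable manifold lies in the axis $r=0$. Exactly one orbit leaves it into $r>0$. We call it the \emph{escape orbit}, and fix its time origin by $r(t)\sim x_0^{-2}e^{2\omega t}$ as $t\to-\infty$. It stays in $0<x<1$, because $G(s,1)<0$. We write $s(t)$ and $\bar R(t)$ for the values along it.

\begin{theorem}\label{thm:curve}
In the wide regime, let $t_d=\log d/(2\omega_p)$, with $\omega_p$ evaluated at the actual value of $2\gamma/p$. Put $t_\nu=\nu/d-t_d$. For every $T\in\mathbb R$,
\[
\max_{0\le\nu\le d(t_d+T)}\Big(|M^\nu-s(t_\nu)x(t_\nu)|+|\Sigma^\nu-s(t_\nu)^2|\Big)\longrightarrow0\quad\text{in probability.}
\]
In particular $R^\nu-\bar R(t_\nu)\to0$ uniformly over the same steps.
\end{theorem}

The proof is in Appendix~\ref{app:curve}. Since $\bar R=1-s(2x-s)$ and $x\to x_0>0$ as $t\to-\infty$, the risk first drops below $1$. The network escapes at every learning rate of the wide regime.

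\section{Does the escape last?}

\begin{theorem}\label{thm:threshold}
Let $\Delta\ge0$ and $0<\eta<4/(2+\Delta)$. The escape orbit has the following properties.
\begin{enumerate}
\item[(i)] If $\eta<1/2$, then $\bar R(t)\to R_\infty=2q_\infty/\eta-\Delta/2<1$, where $q_\infty$ is the largest root of
\begin{equation}\label{eq:quad}
2\eta(9-2\eta)q^2-4(3\eta-1+\eta^2\Delta)q-\eta\Delta(1-2\eta)=0 .
\end{equation}
For $\Delta=0$ this gives $R_\infty=\dfrac{4(3\eta-1)_+}{\eta^2(9-2\eta)}$.
\item[(ii)] If $\eta=1/2$, then $\frac1T\int_0^T\bar R\,dt\to1$.
\item[(iii)] If $\eta>1/2$, then $\liminf_{T\to\infty}\frac1T\int_0^T\bar R\,dt>1$. If moreover $s(t)$ ever reaches $1/(2\eta)$, then $s\to1$, $x\to0$ and $\bar R\to2$.
\item[(iv)] If $\eta>1/3$, then $\bar R(t)\ge1-\big(\frac{2-\eta}{5\eta}\big)^2$ for all $t$.
\end{enumerate}
\end{theorem}

The threshold $\eta=1/2$ is $\gamma=p/4$. It lies inside the unstable range when $\Delta<6$. It comes from an exact balance law in which the label noise does not appear. With $\Pi(r)=\frac1{4\eta}\int_0^r\frac{s(\rho)}{1-s(\rho)}\frac{d\rho}\rho$, we have
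\begin{equation}\label{eq:balance}
\bar R-1=(2\eta-1)\frac{sN}{1-s}-\frac{d}{dt}\Pi(r).
\end{equation}
For $\eta>1/2$, any reduction of the risk must be paid for by an increase of $r$, that is, by further alignment of the neurons. This cannot continue indefinitely, since too much alignment triggers the collapse in (iii). The proof is in Appendix~\ref{app:threshold}.

\paragraph{The gain from width ---} A wide network escapes after about $d\log d/(2\omega)$ samples, against $(12+\Delta)\,d\log d/4$ for the best single neuron. The fastest rate is $\eta=2/(2+\Delta)$, which exceeds $1/2$ whenever $\Delta<2$. For these noise levels, the gain $(12+\Delta)/(2+\Delta)$ is attained by an escape that does not last. Among constant rates with a long-run risk below the initial one, the supremum of the gain is $(12+\Delta)(6-\Delta)/16$. Without noise:
\begin{center}
\begin{tabular}{lcc}
\hline
Goal, on the limiting curve & Best $\gamma/p$ & Gain over one neuron\\
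\hline
Leave the plateau & $1/2$ & $6$\\
End below the initial risk & $\uparrow1/4$ & $\uparrow9/2$\\
Recover the teacher exactly & $1/6$ & $10/3$\\
\hline
\end{tabular}
\end{center}

\section{Forgetting the teacher}

Theorem~\ref{thm:threshold} sends time to infinity after $d$ and $p$. The next two results concern SGD itself, on horizons far longer than $d\log d$.

\subsection{Collapse at the fastest learning rate}

\begin{theorem}\label{thm:collapse}
There is $\delta_0>0$ such that the following holds in the wide regime whenever $|\eta-1|+\Delta<\delta_0$. For every $\varepsilon>0$ there is $T$ such that, with probability tending to one,
\[
M^\nu\le\varepsilon\quad\text{and}\quad\Sigma^\nu\ge1-\varepsilon\qquad\text{for all }\ d(t_d+T)\le\nu\le\exp(d^{1/11}).
\]
In particular $R^\nu\ge2-3\varepsilon$ at all these steps. If $(\eta,\Delta)=(1,0)$, then with probability tending to one
\[
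\frac{24}{25}-\varepsilon\le\min_{\nu\le\exp(d^{1/11})}R^\nu\le\frac{35}{36}.
\]
\end{theorem}

The theorem covers $\gamma=\gamma_{\rm opt}$ for all sufficiently small $\Delta$. Without noise, the optimally tuned network lowers its risk by about $3$ to $4$ percent, and then settles at twice its initial risk. The exit-time formula of \cite{akls} is meant for small drops of the risk. At this learning rate, a drop by any fixed fraction above $4$ percent takes more than $\exp(d^{1/11})$ steps.

The mechanism can be read from $B=2\eta A+4\eta^2A^2$. Take an eigendirection of $S$ that is orthogonal to the teacher and has eigenvalue $s$. The gradient term pushes neurons away from it at rate $2\eta s$, and the sampling noise pulls them towards it at rate $4\eta^2s^2$. The noise wins when $s>1/(2\eta)$. At initialization no direction is this heavy, but the escape builds one. The proof is in Appendix~\ref{app:collapse}.

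\subsection{No forgetting below the threshold}

For $\eta<1/2$ no direction can be that heavy. This has a consequence at every width.

\begin{theorem}\label{thm:persist}
Fix $p\ge1$, $\Delta\ge0$ and $0<\gamma<p/4$ with $\omega_p>0$. There are $c,C>0$, depending only on $p,\Delta,\gamma$, such that for all large $d$ and \emph{every} $n\ge Cd\log d$,
\[
\frac1n\sum_{\nu<n}\E M^\nu\ge c .
\]
\end{theorem}

The proof is in Appendix~\ref{app:persist}.

\section{Conclusion}

An exit time describes only the first departure from a plateau. For wide quadratic networks the rest of the learning curve can also be computed. It shows that the departure is temporary above $\gamma=p/4$, and for small noise this includes the learning rate that minimizes the exit time.

Several questions remain. We have not determined the full set of $(\eta,\Delta)$ at which the collapse occurs, or a width from which it sets in. Elsewhere above the threshold we control the time-averaged risk of the limiting curve, but not its pointwise behaviour. The exponent $1/11$ is not optimized. Learning-rate schedules and a trained second layer are not covered.

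\begin{thebibliography}{99}\small
\bibitem{akls} L. Arnaboldi, F. Krzakala, B. Loureiro, L. Stephan. Escaping mediocrity: how two-layer networks learn hard generalized linear models with SGD. arXiv:2305.18502.
\bibitem{tv} Y. S. Tan, R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. arXiv:1910.12837.
\bibitem{bgj21} G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR 22, 2021.
\bibitem{ss} D. Saad, S. Solla. On-line learning in soft committee machines. Phys. Rev. E 52, 1995.
\bibitem{veiga} R. Veiga, L. Stephan, B. Loureiro, F. Krzakala, L. Zdeborov\'a. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. arXiv:2202.00293.
\bibitem{bgj22} G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS 2022.
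\bibitem{bocchi} D. Bocchi, T. Regimbeau, C. Lucibello, L. Saglietti, C. Cammarota. Escape dynamics and implicit bias of one-pass SGD in overparameterized quadratic networks. arXiv:2604.03068.
\bibitem{mbb} S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
\bibitem{bevw} G. Ben Arous, M. A. Erdogdu, N. M. Vural, D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688.
\bibitem{zbg} S. Zhou, J. Barbier, S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.
\bibitem{dey} A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914.
\bibitem{chen} F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.
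\bibitem{mu} A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
\bibitem{imai} S. Imai, S. Nishiyama, M. Imaizumi. Dichotomy of feature learning and unlearning: fast-slow analysis on neural networks with stochastic gradient descent. arXiv:2602.07378.
\bibitem{benaim} M. Bena\"im. Stochastic persistence. arXiv:1806.08450.
\bibitem{hh} P. Hall, C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{birnbaum} Z. W. Birnbaum. An inequality for Mill's ratio. Ann. Math. Statist. 13, 1942.
\end{thebibliography}

\appendix

\section{One step of SGD}\label{app:step}

In statements about SGD, $\eta$ now denotes the actual value $2\gamma/p$, and $\omega,x_0$ are evaluated there. Constants $c,C$ do not depend on $d$ or, except in Appendix~\ref{app:persist}, on $p$. We write $\E_\nu$ and $\|\cdot\|_k$ for the expectation and the $L^k$ norm given the first $\nu$ steps, and ``w.h.p.'' for ``with probability tending to one''. Put
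\[
\lambda_j=w_j^\top g,\quad\lambda_\star=\ws^\top g,\quad \xi=\eta(g^\top Ag+\sqrt\Delta z),\quad \zeta=2\xi+\xi^2\|g\|^2/d,\quad n_j=1+\zeta\lambda_j^2/d .
\]
The update \eqref{eq:sgd} reads
\begin{equation}\label{eq:update}
m_j'=\frac{m_j+\xi\lambda_j\lambda_\star/d}{\sqrt{n_j}},\qquad Q_{jl}'=\frac{Q_{jl}+\zeta\lambda_j\lambda_l/d}{\sqrt{n_jn_l}} .
\end{equation}

\begin{lemma}\label{lem:step}
Uniformly over states and over coordinates of $Y$,
\[
Y^{\nu+1}-Y^\nu=\tfrac1d\big(V(Y^\nu)+\Xi^{\nu+1}+O(1/d)\big),\qquad \E_\nu\Xi^{\nu+1}=0,\qquad\|\Xi^{\nu+1}\|_k\le Ck^4\quad(k\ge2).
\]
Moreover $d(m_j'-m_j)=\xi\lambda_j\lambda_\star-\frac12m_j\zeta\lambda_j^2+O(1/d)$ in every fixed $L^k$.
\end{lemma}

\begin{proof}
Let $H=|\xi\lambda_j\lambda_\star|+|\zeta|(\lambda_j^2+\lambda_l^2)$. Since $\Tr A=0$ and $\|A\|_F^2=R\le2$, Gaussian hypercontractivity gives $\|H\|_k\le Ck^4$. If $H\le d/2$, Taylor expansion shows that the increments in \eqref{eq:update} are $O(H/d)$, and that up to $O(H^2/d^2)$ they equal
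\[
\tfrac1d\big(\xi\lambda_j\lambda_\star-\tfrac12m_j\zeta\lambda_j^2\big)\qquad\text{and}\qquad\tfrac1d\zeta\big(\lambda_j\lambda_l-\tfrac12Q_{jl}(\lambda_j^2+\lambda_l^2)\big).
\]
If $H>d/2$ the same bounds hold, because increments are at most $2$. Gaussian integration by parts gives
\[
\E_\nu[\xi gg^\top]=2\eta A,\qquad \E_\nu[\xi^2gg^\top]=\eta^2\big((2R+\Delta)I+8A^2\big).
\]
Also $\E[\phi(g)\|g\|^2]=(d+k)\E\phi(g)$ for $\phi$ homogeneous of degree $k$. Hence, for unit vectors $u,v$,
\begin{equation}\label{eq:zeta}
\E_\nu[\zeta\,(u^\top g)(v^\top g)]=u^\top\big(2B+\eta^2(2R+\Delta)I\big)v+O(1/d).
\end{equation}
Taking expectations of the linear terms now gives \eqref{eq:drift}.
\end{proof}

Burkholder's inequality, whose constant is $O(k)$, and Doob's inequality give the following. For martingale differences with $\|\Xi^i\|_k\le Ck^4$ and a deterministic sequence $b$, the $L^k$ norm of $\max_n|\sum_{i\le n}b_i\Xi^i|$ is at most $Ck^5\|b\|_{\ell^2}$. Optimizing in $k$,
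\begin{equation}\label{eq:tail}
\mathbb P\Big(\max_n\Big|\sum_{i\le n}b_i\Xi^i\Big|>u\,\|b\|_{\ell^2}\Big)\le Ce^{-cu^{1/5}} .
\end{equation}

We also need the expansion of \eqref{eq:drift} at $(m,Q)=(0,I)$. Let $\mu=\max_j|m_j|$ and $\chi=\max_{j\ne l}|Q_{jl}|$. Up to $O(\mu^2+\chi^2)$ we have $R=1+1/p$, $\Gamma_{jj}=-2\eta/p+4\eta^2/p^2$, and $\Gamma_{jl}=(-4\eta/p+12\eta^2/p^2)Q_{jl}$ for $j\neq l$. Thus
\begin{equation}\label{eq:lin}
|\Psi_j-\omega_pm_j|\le C\mu(\mu^2+\chi),\qquad|\Phi_{jl}+\omega_QQ_{jl}|\le C(\mu^2+\chi^2),\qquad\omega_Q=\tfrac{4\eta}p\big(1-\tfrac{4\eta}p\big).
\end{equation}
For large $p$ we have $\omega_Q\ge0$.

\section{Derivation of the learning curve}\label{app:curve}

Set $p_*=\min(p,d)$, $\epsilon=p_*^{-1/10}$ and $L=(\log p_*)^6$. Note that $\log p\le K\log p_*$, and that $L^C\epsilon\to0$ for every $C$. Let $\theta_\nu=d^{-1/2}(1+\omega_p/d)^\nu$, and let $\nu_1$ be the first step with $\theta_\nu\ge\epsilon$. Then $\nu_1/d\to\infty$ and $\nu_1\le Cd\log d$.

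\subsection{The plateau}

\begin{lemma}\label{lem:plateau}
W.h.p., $\mu_\nu\le2L\theta_\nu$ and $\chi_\nu\le CL^2\epsilon^2$ for all $\nu\le\nu_1$. The empirical law of the numbers $\beta_j=\sqrt{x_0}\,m_j^{\nu_1}/\theta_{\nu_1}$ converges weakly in probability to $\mathcal N(0,1)$, and $\frac1p\sum_j\beta_j^2\to1$ in probability.
\end{lemma}

\begin{proof}
Define $Z_j^\nu=\sqrt d\,m_j^0+\sum_{i\le\nu}\Xi_j^i/(d\theta_i)$, and note that $\sum_{i=1}^{\nu_1}(d\theta_i)^{-2}=1/(2\omega)+o(1)$. By \eqref{eq:tail} and a union bound, w.h.p., for all $j\ne l$ and $\nu\le\nu_1$,
\[
|Z_j^\nu|\le L,\qquad |Q_{jl}^0|+\Big|\frac1d\sum_{i\le\nu}(1-\omega_Q/d)^{\nu-i}\,\Xi_{jl}^i\Big|\le d^{-2/5}.
\]
On this event, Lemma~\ref{lem:step}, \eqref{eq:lin} and variation of constants give
\[
\Big|\frac{m_j^\nu}{\theta_\nu}-Z_j^\nu\Big|\le\frac Cd\sum_{i<\nu}\frac{\mu_i(\mu_i^2+\chi_i)+1/d}{\theta_i},\qquad
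\chi_\nu\le d^{-2/5}+\frac Cd\sum_{i<\nu}\Big(\mu_i^2+\chi_i^2+\frac1d\Big).
\]
Suppose that $\mu_i\le2L\theta_i$ and $\chi_i\le2d^{-2/5}+C_1L^2\theta_i^2$ for $i<\nu$. The first bound is then $O(L^3\epsilon^2+Ld^{-2/5}\log d)$, which is at most $\epsilon$. The second is at most
\[
d^{-2/5}+Cd^{-4/5}\log d+CL^2\theta_\nu^2\,(1+C_1^2L^2\epsilon^2).
\]
For a large constant $C_1$ and large $p_*$, this closes the induction. It also shows that $|\beta_j-\sqrt{x_0}Z_j^{\nu_1}|\le\epsilon$.

When $\mu+\chi=o(1)$, the variance of $f(g)$ is $2\Sigma=o(1)$. By Lemma~\ref{lem:step}, therefore,
\[
\Xi_j=\eta(\lambda_\star^2-1+\sqrt\Delta z)\lambda_\star\lambda_j+o(1)\quad\text{in }L^2 .
\]
The conditional covariance of $(\Xi_1,\Xi_2)$ is thus $\eta^2(10+\Delta)I_2+o(1)$. Fourth moments are bounded and $\sum_i(d\theta_i)^{-4}=O(1/d)$. So the martingale central limit theorem \cite[Ch.~3]{hh} applies, conditionally on the initialization. Since $\sqrt d(m_1^0,m_2^0)\Rightarrow\mathcal N(0,I_2)$ and
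\[
1+\frac{\eta^2(10+\Delta)}{2\omega}=\frac1{x_0},
\]
we get $\sqrt{x_0}(Z_1^{\nu_1},Z_2^{\nu_1})\Rightarrow\mathcal N(0,I_2)$. The neurons are exchangeable, so this gives the convergence of the empirical law. The $Z_j^{\nu_1}$ have bounded fourth moments, so the second moment converges too.
\end{proof}

\subsection{Leaving the saddle}

Define $t_-$ by $e^{\omega t_-}=\theta_{\nu_1}$. Then $t_-\to-\infty$. Since $|t_-|\le C\log p_*$ and $\omega-\omega_p=O(1/p)$, we also have $t_-=\nu_1/d-t_d+o(1)$. Let $(\hat r,\hat x)$ solve \eqref{eq:planar} with the empirical profile $s=s_\beta(\hat r)$, started at time $t_-$ from $(x_0^{-2}e^{2\omega t_-},x_0)$.

\begin{lemma}\label{lem:saddle}
For each $T$, w.h.p., $\hat r(t)\le C_Te^{2\omega t}$ on $[t_-,T]$. Moreover $(\hat r,\hat x)$ converges in probability to the escape orbit, locally uniformly in $t$.
\end{lemma}

\begin{proof}
W.h.p.\ $s_\beta$ is $2$-Lipschitz, so $s\le2\hat r$. The equations can be written as
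\[
\frac{d\hat x}{dt}=2\omega\hat x\Big(1-\frac{\hat x}{x_0}\Big)+10\eta^2s\hat x(2\hat x-s),\qquad\frac{d}{dt}\log\hat r=\frac{2\omega\hat x}{x_0}+O(s).
\]
In particular $\frac d{dt}|\hat x-x_0|\le C\hat r$. Suppose $|\hat x-x_0|\le x_0/4$ and $\hat r\le r_0$ up to time $t$, where $r_0$ is a small constant. Then $d\hat r/dt\ge\omega\hat r$, so $\int_{t_-}^t\hat r\le\hat r(t)/\omega$. Hence
\[
|\hat x-x_0|+\big|\log(x_0^2\hat re^{-2\omega t})\big|\le C\hat r .
\]
For small $r_0$, the constraint on $\hat x$ is therefore not reached while $\hat r\le r_0$. So the left side is at most $Ce^{2\omega t}$ on $[t_-,-T_0]$, for a constant $T_0$. After that time we use that $F$ is bounded. This proves the first claim.

Pass to a subsequence along which, almost surely, $s_\beta\to s$ locally uniformly and the Lipschitz bound eventually holds. By Arzel\`a--Ascoli, the solutions have limit points. Each one solves \eqref{eq:planar} with the Gaussian profile and obeys the same estimate as $t\to-\infty$. It is therefore the escape orbit.
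\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}

Let $\hat Y(t)$ be the ansatz \eqref{eq:ansatz} built from $(\hat r,\hat x)$ and the $\beta_j$. We use the norm $\|Y\|=\max(\max_j|m_j|,\max_{j\ne l}|Q_{jl}|)$, which ignores the diagonal of $Q$. Let $V^\circ$ be the field \eqref{eq:drift} evaluated with that diagonal set to zero.

Every matrix product in \eqref{eq:drift} is an average over an index. On arrays with entries in $[-1,1]$ this has two consequences. First, $\|V-V^\circ\|\le C/p$. Second, $V^\circ(Y)-(\omega m,0)$ is a sum of multilinear terms of degree at least two, bounded uniformly in $p$. Hence
\[
\|V^\circ(Y)-V^\circ(\hat Y)\|\le\big(\omega+C\|\hat Y\|+C\|Y-\hat Y\|\big)\|Y-\hat Y\|.
\]

For $\nu\ge\nu_1$ let $\tau_\nu=t_-+(\nu-\nu_1)/d$ and $e_\nu=\|Y^\nu-\hat Y(\tau_\nu)\|$. We consider the $O(d\log p_*)$ steps with $\tau_\nu\le T+1$. Lemma~\ref{lem:plateau} gives $e_{\nu_1}\le CL^2\epsilon^2$. By \eqref{eq:tail}, w.h.p.\ all partial sums of $\Xi/d$ over these steps have norm at most $d^{-2/5}$. The remaining errors add up to $O(\log p_*/p_*)$. So
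\[
e_\nu\le CL^2\epsilon^2+\frac1d\sum_{\nu_1\le i<\nu}\big(\omega+C\|\hat Y(\tau_i)\|+Ce_i\big)e_i .
\]
By Lemma~\ref{lem:saddle} and $|\beta_j|\le2L$, we have $\|\hat Y(t)\|\le\min(1,C_TLe^{\omega t})$. The integral of this bound over $(-\infty,T+1]$ is at most $C_T+C\log L$. As long as $e_i\le\sqrt\epsilon$, Gronwall's inequality therefore gives
\begin{equation}\label{eq:sup}
e_\nu\le C_TL^2\epsilon^2\,e^{-\omega t_-}L^C\le C_TL^{C+2}\epsilon .
\end{equation}
This is smaller than $\sqrt\epsilon$, so \eqref{eq:sup} holds at all these steps.

It follows that $M^\nu=s_\beta(\hat r)\hat x+o(1)$ and $\Sigma^\nu=s_\beta(\hat r)^2+o(1)$, evaluated at $\tau_\nu=t_\nu+o(1)$. Lemma~\ref{lem:saddle} identifies the limit, and its exponential bound makes the convergence uniform down to $t_-$. For $\nu\le\nu_1$, all four quantities in the theorem are $o(1)$ by Lemma~\ref{lem:plateau}. \qed

\section{Analysis of the planar system}\label{app:threshold}

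Write $q=1-s$ and $\alpha=1-2\eta+4\eta q$. Expanding the definitions gives
\begin{align}
F&=q(2x-s)+(2\eta-1)N,\label{F1}\\
F&=x\,q(1+2\eta q)+(1-x)\,s(2\eta s-1),\label{F2}\\
F&=\alpha x-s(1-2\eta s)=q(1+2\eta q)-\alpha(1-x),\label{F3}\\
G&=(1-x)(4-12\eta+20\eta q)-\eta(10q^2+\Delta),\label{G1}\\
G&=(1-x)(4-2\eta-10\eta x)-10\eta(s-x)^2-\eta\Delta,\label{G2}\\
\tfrac d{dt}\log(rx)&=4\eta q-\eta^2(2\bar R+\Delta)\ \ge\ 2\omega-Cs.\label{rx}
\end{align}
Multiplying \eqref{F1} by $s/q$ proves \eqref{eq:balance}.

We need three facts about the profile:
\begin{equation}\label{eq:profile}
s\le r,\qquad q\le\sqrt{\pi/(2r)},\qquad rs'(r)\ge\tfrac12s(1-s).
\end{equation}
The first is immediate. For the others, note that $q=u\,\mathsf m(u)$, where $u=r^{-1/2}$ and $\mathsf m(u)=\int_0^\infty e^{-uv-v^2/2}dv$ is Mills' ratio. The second fact follows from $\mathsf m(u)\le\mathsf m(0)$. Birnbaum's inequality \cite{birnbaum} states that $\mathsf m(u)\ge(\sqrt{u^2+4}-u)/2$, which is equivalent to $s/r\le q^2$. Gaussian integration by parts gives $2rs'(r)=q-s/r$, and the third fact follows.

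\paragraph{Proof of (iv) ---} Let $\bar x=(2-\eta)/(5\eta)<1$. Since $\eta<2$, we have $x_0<\bar x$. By \eqref{G2}, $G<0$ for $\bar x<x<1$. Hence $x\le\bar x$ at all times, and $\bar R=1-x^2+(s-x)^2\ge1-\bar x^2$.

\paragraph{Proof of (iii) ---} Suppose that $s$ reaches $1/(2\eta)$. By \eqref{F2}, $F>0$ from then on, so $s$ increases. If its limit were below $1$, then \eqref{F2} would keep $F$ bounded away from zero and $r$ would diverge, a contradiction. So $s\to1$. By \eqref{G1}, eventually $\frac d{dt}\log\frac x{1-x}\le-2\eta$. Thus $x\to0$ and $\bar R\to2$.

Otherwise $s<1/(2\eta)$ at all times, so $r$ and $\Pi(r)$ are bounded. Integrating \eqref{rx} gives $\liminf\frac1T\int_0^Ts\,dt\ge2\omega/C$. Also $N\ge\min(s,q)^2\ge cs^2$. By \eqref{eq:balance} and Jensen's inequality,
\[
\liminf_{T\to\infty}\frac1T\int_0^T(\bar R-1)\,dt\ge c(2\eta-1)(2\omega/C)^3>0 .
\]

\paragraph{Proof of (ii) ---} Here $x\le3/5$ by the proof of (iv). When $s\ge9/10$, \eqref{G1} gives $\dot x\le-x/5$ and \eqref{F1} gives $\frac d{dt}\log r\le2x/5$. So $\log r+2x$ does not increase in that region, and $r$ is bounded. The claim follows from \eqref{eq:balance}.

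\paragraph{Proof of (i) when $\Delta>0$ or $\eta>1/3$ ---} Write $F=\alpha(x-\phi(s))$, with $\alpha>0$ and $\phi=s(1-2\eta s)/\alpha$. We have $\phi(0)=0$, $\phi(1)=1$ and
\[
\alpha^2\phi'=1-2\eta+4\eta q(1-2\eta s)>0 .
\]
By \eqref{G2}, $x$ stays bounded away from $1$ for $t\ge0$. Since $F<0$ when $\phi(s)>x$, the variable $r$ is bounded above.

For lower bounds, let $U=\log(rx)-\Lambda r$. We use \eqref{rx}, the bound $F\le2x-(1-2\eta)s$, and $r\ge s$. For a large constant $\Lambda$,
\[
\dot U\ge2\omega-Cs+4\eta\Lambda(1-2\eta)s^2-8\eta\Lambda rx\ge\omega-8\eta\Lambda rx .
\]
As $r$ is bounded, $\dot U>0$ whenever $U$ is sufficiently negative. So $rx$ is bounded below, and the forward orbit stays in a compact subset of the strip $(0,\infty)\times(0,1)$.

In the coordinates $(\log r,x)$, divide the vector field by $\eta\alpha x(1-x)$. By \eqref{G1}, the divergence of the result is
\[
-\frac{4\phi'(s)\,rs'(r)}{x(1-x)}-\frac{\eta(10q^2+\Delta)}{\alpha(1-x)^2}<0 .
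\]
By Dulac's criterion, the strip contains no periodic orbit and no homoclinic loop.

At an equilibrium, \eqref{rx} gives $\eta(2\bar R+\Delta)=4q$. Since $N=\bar R-(1-x)$, the equation $F=0$ then gives $(1+2\eta)(1-x)=5q-\eta\Delta$. Substituting both into $\bar R=q^2+2(1-q)(1-x)$ yields \eqref{eq:quad}, which has at most one positive root. So the strip contains at most one equilibrium. By the Poincar\'e--Bendixson theorem, there is one and the orbit converges to it. Finally, $R_\infty<1$ by \eqref{eq:balance}.

\paragraph{Proof of (i) when $\Delta=0$ and $\eta\le1/3$ ---} Here $q_\infty=0$, and we show that $(s,x)\to(1,1)$. Let $b(r)=10\eta q/(1+2\eta q)$ and
\[
U=\log x-\frac14\int_r^\infty b(\rho)\frac{d\rho}\rho\le0 .
\]
The integral converges by \eqref{eq:profile}. Using \eqref{F3}, \eqref{G1} and $\alpha\le1+2\eta q$, we get
\[
\dot U=\eta(G+bF)\ge\eta(1-x)(4-12\eta+10\eta q)\ge0 .
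\]
So the first term on the right of \eqref{G1} is integrable on $[0,\infty)$, and $\log x\ge U(0)$ there. Integrating $\frac d{dt}\log x=\eta G$ shows that $\int_0^\infty q^2\,dt<\infty$ and that $x$ converges. As $\dot q$ is bounded, $q\to0$, that is, $r\to\infty$. If the limit of $x$ were below $1$, then \eqref{F3} would make $F$ eventually negative, a contradiction. \qed

\section{The collapse}\label{app:collapse}

\subsection{The escape orbit overshoots}

\begin{lemma}\label{lem:overshoot}
For $(\eta,\Delta)=(1,0)$, the escape orbit enters the region $s>1/2$, and $\inf_t\bar R(t)<35/36$.
\end{lemma}

\begin{proof}
Here $x_0=1/6$ and
\[
F=(3-4s)x-s(1-2s),\qquad G=10s(\tfrac13-s)-(12-20s)(x-\tfrac16).
\]
On $\{0<s<1/3,\ x\le1/6\}$ we have $\dot x>0$. An orbit that visits this set before $s$ reaches $1/3$ cannot tend to $x=1/6$ backwards in time. So $x>1/6$ while $s<1/3$. There $F\ge\frac12-\frac53s+2s^2\ge\frac{11}{72}$, so $s$ increases to $1/3$. It arrives with $x>1/6$, because $\frac d{dt}(x-\frac16)\ge-12(x-\frac16)$. On the way, at $s=1/6$, we have $\bar R<35/36$.

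For $1/3\le s\le1/2$, put $\kappa=6s-2\in[0,1]$ and consider the barrier $b(s)=(6-5\kappa^2)/36$. On the curve $x=b(s)$,
\[
108F=18-6\kappa-19\kappa^2+10\kappa^3\ge3,\qquad G=-\tfrac59\kappa+\tfrac{25}{54}\kappa^2(1-\kappa)\ge-\tfrac59\kappa .
\]
We have $b'(s)=-5\kappa/3$, and $\dot s\ge2s(1-s)F$ by \eqref{eq:profile}. Also $6s(1-s)\ge(8+\kappa)/6$. Therefore, on the barrier,
\[
\frac d{dt}\big(x-b(s)\big)\ge\frac{5\kappa}9\Big(\frac{8+\kappa}6F-b\Big)=\frac{5\kappa}{9\cdot648}\big(36-30\kappa-68\kappa^2+61\kappa^3+10\kappa^4\big).
\]
The last polynomial equals exactly
\[
(\kappa-0.8)^2(10\kappa^2+77\kappa+48.8)+4.768-1.2\kappa,
\]
which is positive on $[0,1]$. Since $F$ increases with $x$, we have $F\ge1/36$ on and above the barrier. A first contact with the barrier would thus occur at some $\kappa>0$, where the inequality rules it out. So $s$ keeps increasing and crosses $1/2$.
\end{proof}

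The unstable manifold of a hyperbolic saddle depends continuously on parameters. So for $(\eta,\Delta)$ near $(1,0)$, the escape orbit still enters $s>1/(2\eta)$. By Theorem~\ref{thm:threshold}(iii), $r\to\infty$ and $x\to0$. Choose $\delta_0$ so that this holds, and so that
\[
\kappa_1=(6+\Delta/2)\eta^2-4\eta>0,\qquad\kappa_2=4\eta^2-2\eta>0 .
\]

\subsection{The collapsed state is a trap}

Fix a small $\delta>0$ and a set $J$ of at least $(1-\delta^4)p$ neurons. Let $\mathcal B$ be the set of states satisfying
\begin{equation}\label{eq:box}
M_J:=\frac1p\sum_{j\in J}m_j^2\le\delta^3,\qquad m_j^2\le\delta^2,\qquad1-Q_{jl}^2\le\delta\qquad(j,l\in J).
\end{equation}
We call the left sides the \emph{observables}, and the right sides their \emph{thresholds}.

\begin{lemma}\label{lem:trap}
Let $\kappa_1,\kappa_2>0$ and let $\delta$ be small enough. If SGD starts with every observable at most half its threshold, then it stays in $\mathcal B$ for $\exp(d^{1/11})$ steps w.h.p., uniformly in the starting point and in $J$.
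\end{lemma}

\begin{proof}
In $\mathcal B$ we have $M\le2\delta^3$, and $\|S-w_jw_j^\top\|_F=O(\sqrt\delta)$ for $j\in J$. Hence, in operator norm,
\[
B=(2\eta+4\eta^2)\ws\ws^\top+\kappa_2w_jw_j^\top+O(\sqrt\delta).
\]
Also $R=2+O(\sqrt\delta)$ and $\Gamma_{jj}=\kappa_2+O(\sqrt\delta)$. It follows that
\[
\Psi_j=-(\kappa_1+O(\sqrt\delta))m_j-\tfrac{2\eta}p(Qm)_j\qquad(j\in J).
\]
The $J\times J$ block of $Q$ is positive semidefinite, and $|(Qm)_j|\le p\sqrt M$. So the drifts of the first two kinds of observables satisfy
\[
\frac2p\sum_{j\in J}m_j\Psi_j\le-\kappa_1M_J+4\eta\delta^4,\qquad2m_j\Psi_j\le-\kappa_1m_j^2+C\delta^{5/2}.
\]
For the third kind, let $\varphi=1-Q_{jl}^2$ and write $w_l=Q_{jl}w_j+\sqrt\varphi\,u$, with $u\perp w_j$ a unit vector. Expanding $\Gamma_{jl}$ and $\Gamma_{ll}$ gives
\[
-2Q_{jl}\Phi_{jl}=2\varphi\,(u^\top Bu-\Gamma_{ll})\le-2\kappa_2\varphi+C\delta^{3/2},
\]
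because $\varphi(u^\top\ws)^2=(m_l-Q_{jl}m_j)^2\le4\delta^2$. Thus, inside $\mathcal B$, any observable above half its threshold has drift at most $-2c_\delta<0$.

By Lemma~\ref{lem:step}, the increment of an observable is $1/d$ times the sum of its drift, an $O(1/d)$ error, and a martingale difference with moments $O(k^4)$. Fix $0<\varepsilon'<\min(c_\delta,\delta^3/4)$. By \eqref{eq:tail}, the martingale part exceeds $\varepsilon'$ within a given window of $d$ steps with probability at most $C\exp(-c_\delta'd^{1/10})$. Take a union bound over the $O(p^2)$ observables and the $\exp(d^{1/11})$ starting times. W.h.p.\ the martingale part over any $n$ consecutive steps is then at most $\varepsilon'(1+n/d)$.

Suppose the process first leaves $\mathcal B$ through some observable. Let $n$ be the number of steps since that observable was last at most half its threshold. Over these steps it gained more than $\delta^3/2$. But its gain is at most $C/d-c_\delta n/d+\varepsilon'(1+n/d)$, which is less than $\delta^3/2$ for large $d$. This is a contradiction.
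\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

Take $J=\{j:|\beta_j|\ge\delta^4\}$. By Lemma~\ref{lem:plateau}, $|J|\ge(1-\delta^4)p$ w.h.p. For $j,l\in J$, the ansatz satisfies $\hat m_j^2\le\hat x$ and $1-\hat Q_{jl}^2\le2/(1+\hat r\delta^8)$. Choose $T$ such that $x(T)\le\delta^3/4$ and $2/(1+r(T)\delta^8)\le\delta/4$.

By \eqref{eq:sup} and Lemma~\ref{lem:saddle}, w.h.p.\ every observable is at most half its threshold at step $\lfloor d(t_d+T)\rfloor$. Apply Lemma~\ref{lem:trap} from that step. In $\mathcal B$ we have $M\le2\delta^3$ and $\Sigma\ge(1-\delta^4)^2(1-\delta)$, so a small $\delta$ gives the first claim.

For the bounds on the minimal risk, the first claim handles the steps after $d(t_d+T)$. For the earlier steps, combine Theorem~\ref{thm:curve} with Theorem~\ref{thm:threshold}(iv) and Lemma~\ref{lem:overshoot}. \qed

\section{Persistence at fixed width}\label{app:persist}

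We prove Theorem~\ref{thm:persist}. Constants may now depend on $p$. Let $D=\Sigma-1/p=p^{-2}\sum_{j\ne l}Q_{jl}^2$. Write $\langle\cdot\rangle$ for the expectation of the average over $0\le\nu<n$, where $n\ge d\log d$. All $o(1)$ terms are uniform in $n$.

\paragraph{Alignment requires overlap ---} Let $P$ be the projector onto the span of the neurons. By \eqref{eq:update} and the matrix determinant lemma,
\[
\det Q'=\det Q\;\frac{1+u}{\prod_jn_j},\qquad u=\zeta\|Pg\|^2/d .
\]
Since $\zeta\ge-d/\|g\|^2$, we have $1+u\ge\|(I-P)g\|^2/\|g\|^2$. So $Q$ stays invertible, and $\E_\nu[u^2/(1+u)]=O(d^{-2})$ by Cauchy--Schwarz. Now use $\log(1+u)\ge u-u^2/(1+u)$, $\log n_j\le n_j-1$ and \eqref{eq:zeta}:
\[
d\,\E_\nu\log\frac{\det Q'}{\det Q}\ge2\Tr[(P-pS)B]-C/d .
\]
Let $\sigma_1,\dots,\sigma_p$ be the nonzero eigenvalues of $S$, which sum to one. Put $\psi(\sigma)=-2\eta\sigma+4\eta^2\sigma^2$. Then
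\[
B=\psi(S)+(2\eta+4\eta^2)\ws\ws^\top-4\eta^2(S\ws\ws^\top+\ws\ws^\top S).
\]
The terms containing $\ws$ contribute at least $-CM$ to the trace. The remaining term contributes
\[
\sum_i(1-p\sigma_i)\psi(\sigma_i)=2\eta\sum_{i<k}(\sigma_i-\sigma_k)^2\big(1-2\eta(\sigma_i+\sigma_k)\big)\ge2\eta(1-2\eta)\,pD .
\]
This is where $\gamma<p/4$ enters. We have $\log\det Q\le0$. Also $\E\log\det Q^0=O(1)$, because $\det Q^0$ is a product of Beta$(\frac{d-i}2,\frac i2)$ variables, $1\le i<p$. Summing over steps gives
\begin{equation}\label{eq:D}
\langle D\rangle\le C\langle M\rangle+o(1).
\end{equation}

\paragraph{The plateau repels ---} Let $X=d\|m\|^2$ and $e=\sqrt{M+D}$. By Lemma~\ref{lem:step} and \eqref{eq:lin},
\[
d\,\E_\nu(X'-X)\ge(2\omega_p-Ce)X+v-Ce-C/d,\qquad\|X'-X\|_k\le C_k\big(\sqrt{X/d}+1/d\big).
\]
Here $v>0$ is the value at $(0,I)$ of $\sum_j\E_\nu[\xi^2\lambda_j^2\lambda_\star^2]$, which is a polynomial in $(m,Q)$.

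For $\Lambda\ge1$, put $u=(X'-X)/(\Lambda+X)$. Then $\|u\|_k=O(d^{-1/2})$ and $1+u\ge1/(1+dp)$. We have $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and the event $u<-1/2$ has probability $O(d^{-3})$. Therefore
\[
d\,\E_\nu\log\frac{\Lambda+X'}{\Lambda+X}\ge\frac{2\omega_pX+v}{\Lambda+X}-\frac{C_0X}{(\Lambda+X)^2}-Ce-o(1),
\]
with $C_0$ independent of $\Lambda$. Take $\Lambda=\max(1,C_0/\omega_p)$. The first two terms then sum to at least $c_0=\min(\omega_p,v/\Lambda)$. Since $0\le X\le dp$, summing over steps and using \eqref{eq:D} gives
\[
c_0\le\frac{d\log(1+dp)}n+C\langle e\rangle+o(1)\le\frac{d\log(1+dp)}n+C\sqrt{\langle M\rangle}+o(1).
\]
If $n/(d\log d)$ exceeds a large constant, the first term is at most $c_0/2$. Hence $\langle M\rangle\ge c$. \qed

\end{document}
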